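# Computing Single Source Shortest Paths using $\ell_p$ Fitness Functions: Polynomial Worst-Case Time if and only if $p\le 1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The single source shortest path (SSSP) problem is a standard test case for whether an evolutionary algorithm should keep several objectives apart or merge them into one. Baswana et al. [FOGA 2009] showed that the (1+1) EA remains efficient when the path lengths are merged by adding them up. We show that this success is a borderline case. Let the fitness be the sum of the $p$-th powers of the path lengths, for a fixed $p>0$. If $p\le1$, the expected optimization time is polynomial in the input size. If $p>1$, there are directed acyclic graphs with $n$ vertices and edge weights of $o(n)$ bits on which finding the optimum takes $2^{n^{\Omega(1)}}$ steps with overwhelming probability. The multi-objective approach and randomized local search solve the same instances in expected time $O(n^3)$.

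More generally, a convex increasing cost function $\phi$ with $\phi(2x)=O(\phi(x))$ yields polynomial time if and only if $\phi(x)=O(x\log^c x)$ for some constant $c$. The bound $2^{n^{\Omega(1)}}$ also holds in the worst case for weighted sums with large vertex weights, and for the plain sum when travel times are time-dependent.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms, Performance

## 1. INTRODUCTION

Many optimization problems come with several natural measures of quality. A user of an evolutionary algorithm (EA) must decide whether to treat them as separate objectives or to combine them into one fitness value. Runtime analysis has shown that this decision can matter, for example for spanning trees [11] and for covering problems [9].

The single source shortest path (SSSP) problem presents the decision in a particularly clean form. There is one objective per vertex, namely the length of its path from the source, and a single solution minimizes all of them. Scharnow, Tinnefeld and Wegener [13] proved that a (1+1) EA which never lets any objective get worse needs expected time $O(n^3)$ on graphs with $n$ vertices; see [2] for a refinement. Baswana, Biswas, Doerr, Friedrich, Kurur and Neumann [1] analyzed the sum of the objectives. They obtained the bound $O(n^3\log(n+w_{\max}))$, where $w_{\max}$ is the largest edge weight, and its constant was improved in [5].

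Two broader questions motivated [1]. Are multi-objective fitness functions more efficient for problems like the SSSP? And can mutations that change several vertices at once turn the polynomial runtime of randomized local search into an exponential one, as they do on the function constructed in [3]? For the plain sum, the result of [1] rules out any superpolynomial effect.

In this paper, we show that both questions have a positive answer for other standard ways of combining the objectives, such as the Euclidean norm. We consider fitness functions that add up increasing costs of the path lengths.

- **Powers.** Let the cost of a path of length $x$ be $x^p$, for fixed $p>0$. For $p\le 1$, the expected optimization time is $O(n^3\log(nw_{\max}))$. For $p>1$, it is $O(n^{p+2}w_{\max}^{p-1}\log(nw_{\max}))$, and the exponent of $w_{\max}$ cannot be lowered. The worst case is then at least $2^{n^{\Omega(1)}}$ (Corollary 13).
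- **Convex costs.** Let the cost $\phi$ be convex and increasing, with $\phi(0)=0$ and $\phi(2x)=O(\phi(x))$. The expected optimization time is polynomial in $n$ and $\log w_{\max}$ if and only if $\phi(x)=O(x\log^cx)$ for some constant $c$ (Corollary 12).
- **Weighted sums.** With vertex weights between $1$ and $U$, the worst-case optimization time is essentially linear in $U$, for $U$ between a large polynomial in $n$ and $2^{n^{\Omega(1)}}$ (Theorem 10).
- **The plain sum.** If travel times may grow linearly with the departure time, even the unweighted sum can require $2^{n^{\Omega(1)}}$ steps (Theorem 14).

The lower bounds concern exact optimization on directed acyclic graphs. The superpolynomial ones use superpolynomially large numbers, though with only $o(n)$ bits. All of them hold with overwhelming probability from a random initial solution, and for every constant value of the mutation parameter. None of the fitness functions has a local optimum that is not global. Randomized local search and the multi-objective EA solve every instance in expected time $O(n^3)$.

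Our graphs consist of many independent gadgets. A gadget is switched on by slowly building a long path whose vertices matter little for the fitness. Once the path is finished, many more important vertices improve in quick succession. Some of these improving steps carry a second, harmful change, and such changes tear down the less important gadgets. Those have shorter paths and are rebuilt first. The run therefore imitates a counter.

Several ingredients have predecessors. Our upper bound refines the drift argument of [1], and our paths are copies of the worst-case graph of [1], up to the choice of weights. Friedmann, Hansen and Zwick [8] used chains of different lengths to make a randomized simplex rule count. In their setting every step is a single improving switch, and such steps solve our instances quickly. Harmful changes that accompany an improvement also underlie the exponential lower bounds for monotone functions [4], but there they require a large mutation rate [10]. Interference between independent subfunctions was studied in [6], where it forces them to be optimized one after another. Here it forces them to be optimized over and over.

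Section 2 describes the algorithm and the fitness functions. Section 3 proves the upper bound and Section 4 a general lower bound. Section 5 applies both to the cases above, and Section 6 concludes.

## 2. ALGORITHM

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges and positive integer edge weights $w$. Every vertex $v$ can be reached from the source $s$, and $\delta(v)$ denotes its distance from $s$.

A solution $\mathbf u$ assigns to each $v\ne s$ a predecessor $\mathbf u(v)\in V\setminus\{v\}$. If following the predecessors from $v$ traces a path of $G$ back to $s$, then $v$ is *reachable* and $f(v)$ is the length of this path. Otherwise $f(v)$ is the penalty $D:=nw_{\max}$, as in [1, 13]. We put $f(s)=0$.

Given strictly increasing cost functions $\phi_v\colon\{0,\dots,D\}\to\mathbb R$, the fitness to be minimized is
$$F(\mathbf u)=\sum_{v\ne s}\phi_v(f(v)).$$
Its minima are exactly the shortest path trees. The choice $\phi_v(x)=x$ gives the fitness of [1].

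An *elementary mutation* picks $v\neq s$ and $y\ne v$ uniformly at random and sets $\mathbf u(v):=y$. There are $M:=(n-1)^2$ elementary mutations. Figure 1 shows the algorithm. In [1, 13] the parameter is $\lambda=1$. We allow any constant $\lambda>0$, and asymptotic notation may depend on it.

> 1. Choose $\mathbf u$ uniformly at random.
> 2. Repeat the following step. Draw $S$ from the Poisson distribution with mean $\lambda$. Obtain $\mathbf u'$ by applying $S+1$ independent elementary mutations to $\mathbf u$, one after another. If $F(\mathbf u')\le F(\mathbf u)$, replace $\mathbf u$ by $\mathbf u'$.

**Figure 1. The (1+1) EA with fitness $F$.**

The *optimization time* is the number of fitness evaluations until an optimum is found. A step with $S=0$ is a *single mutation*. Each particular single mutation has probability $q:=e^{-\lambda}/M$.

The *delay* of $v$ is $f(v)-\delta(v)$, and its *excess* is $g(v):=\phi_v(f(v))-\phi_v(\delta(v))$. The *gap* $g:=\sum_v g(v)$ never increases during a run. The *gain* of an improving elementary mutation is the amount by which it lowers $g$. In every step,
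$$\mathbb E[\text{decrease of }g\mid\mathbf u]\ \ge\ q\cdot(\text{sum of the gains of all improving elementary mutations}).\tag{1}$$

We compare this algorithm with two others. The multi-objective EA accepts $\mathbf u'$ if and only if no value $f(v)$ increases. Randomized local search uses $F$, but performs only single mutations. A single mutation moves all affected values $f(v)$ in the same direction, so randomized local search never increases one of them either. In a non-optimal solution, some vertex with positive delay has a predecessor on a shortest path with delay zero. One particular single mutation then makes its delay zero as well. Hence both algorithms need expected time $O(n^3)$, whatever the cost functions are. This is the argument of [13].

## 3. UPPER BOUND

Let $\Delta_v(x):=\phi_v(x+1)-\phi_v(x)$ be the *slope* of $\phi_v$ at $x$. The relevant parameter is the factor by which a unit of delay can become more expensive farther from the source:
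$$\kappa:=\max\{\Delta_v(y)/\Delta_z(x)\ :\ v,z\neq s,\ 0\le x\le y<D\}.$$
If all vertices have the same concave cost function, then $\kappa=1$.

**LEMMA 1.** *In every step, the expected decrease of the gap is at least $qg/(\kappa n)$.*

*Proof.* Choose $v$ with $g(v)\ge g/n$ and a shortest path $s=z_0,\dots,z_k=v$. Let $d_i$ be the current delay of $z_i$, so that $d_0=0$.

If $d_i>d_{i-1}$, then $f(z_{i-1})+w(z_{i-1},z_i)<f(z_i)\le D$. So $z_{i-1}$ is reachable along a path that avoids $z_i$. Making it the predecessor of $z_i$ lowers the delay of $z_i$ to $d_{i-1}$ and raises no other delay. The gain is at least
$$\sum_{j=d_{i-1}}^{d_i-1}\Delta_{z_i}(\delta(z_i)+j).$$

Every $j$ with $0\le j<d_k$ occurs in one of these sums, namely for the first $i$ with $d_i>j$. Since $\delta(z_i)\le\delta(v)$, its term is at least $\Delta_v(\delta(v)+j)/\kappa$. The gains therefore add up to at least $g(v)/\kappa$, and (1) applies. □

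We use the multiplicative drift theorem [5]. It concerns a process that starts at $x_0$ and takes values in a finite subset of $\{0\}\cup[x_{\min},\infty)$. If each step lowers the process in expectation by at least an $\eta$-fraction of its value, then it reaches $0$ in expected time at most $(1+\ln(x_0/x_{\min}))/\eta$.

**THEOREM 2.** *Let $\chi$ be the ratio of the largest to the smallest slope of the cost functions. The expected optimization time is*
$$O\big(\kappa n^3\min\{\log(D\chi),\ m\log(\kappa n)\}\big).$$

*Proof.* Any two positive values of the gap differ by a factor of at most $nD\chi$. Together with Lemma 1, this gives the first bound.

For the second, we argue in the style of Ye [14]; for other weight-independent bounds see [12]. If $v$ is unreachable, put $\theta_v:=g(v)$. If it is reachable with predecessor $y$, put $\theta_v:=\phi_v(\delta(y)+w(y,v))-\phi_v(\delta(v))\le g(v)$. Over all solutions, $\theta:=\max_v\theta_v$ takes at most $m+n$ values.

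Let $v$ be reachable along $s=y_0,\dots,y_k=v$. Write $\sigma_i:=\delta(y_{i-1})+w(y_{i-1},y_i)-\delta(y_i)\ge0$ and $C_i:=\sigma_{i+1}+\dots+\sigma_k$. Then $f(v)=\delta(v)+C_0$. The part of the path after $y_i$ has length $\delta(v)+C_i-\delta(y_i)$, so $\delta(y_i)\le\delta(v)+C_i$. Hence
$$g(v)=\sum_{i=1}^k\sum_{j=0}^{\sigma_i-1}\Delta_v(\delta(v)+C_i+j)\le\kappa\sum_{i=1}^k\theta_{y_i}\le\kappa n\theta .$$

Thus every positive gap lies in one of at most $m+n$ fixed intervals $[\theta,\kappa n^2\theta]$. The gap never increases. By Lemma 1 and the drift theorem, it spends expected time $O(\kappa n^3\log(\kappa n))$ in each of these intervals. □

## 4. LOWER BOUND

We now construct instances for which the factor $\kappa$ is essentially necessary. Fix a constant $0<\alpha\le1/30$, and let $n$ be sufficiently large. Put
$$r=\lfloor n^\alpha\rfloor,\quad \ell=\lceil\sqrt n\,\rceil,\quad b=\lfloor\ell/r^8\rfloor,\quad N=r^4\ell,\quad\tau=r^5\ell,\quad R=r^7\ell .$$
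Note that $r^{15}\le\ell$. Let $K$ be an integer with $1\le K\le r/\ln^2n$. The constants in our asymptotic notation do not depend on $K$ or on the cost functions.

The graph has $b$ disjoint *gadgets* on each of the *levels* $k=1,\dots,K$. A gadget on level $k$ consists of

- a *chain* $x_1,\dots,x_L$ with $L=kr\ell$, whose last vertex is the *hub*,
- $\tau$ *relays*, and
- $N$ *loads*.

A gadget has at most $2\tau$ vertices, so all gadgets together have at most $n/r^2$. The remaining vertices other than $s$ form the *pool*. Figure 2 lists the edges, each with a number called its *slack*.

| From | To | Slack |
|---|---|---|
| $s$ | every pool vertex | 0 |
| $x_{i-1}$, where $x_0=s$ | $x_i$ | 0 |
| a hub | every relay of its gadget | 0 |
| every relay | every load of its gadget | 0 |
| every pool vertex | every chain vertex | 2 |
| every pool vertex | every load | 1 |

**Figure 2. The edges of the worst-case graph.**

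Choose integer *heights* $\delta(v)$, with $\delta(s)=0$, that strictly increase along edges. Give the edge $(y,v)$ the weight $\delta(v)-\delta(y)$ plus its slack. Every vertex has a path of slack zero, so its height is indeed its distance. A path leaves the pool at most once, so a reachable vertex has delay $0$, $1$ or $2$.

The chain vertices other than the hubs have *rank* $0$. The hub, relays and loads of a gadget on level $k$ have rank $k$. Let $\pi_v:=\phi_v(D)-\phi_v(\delta(v))$ be the excess of $v$ when it is unreachable. We require positive numbers $\gamma_0,\dots,\gamma_K,\pi$ with the following properties.

- **(A1)** If $v$ has rank $k$, then $\Delta_v(\delta(v))$ and $\Delta_v(\delta(v)+1)$ lie in $[\gamma_k,(1+1/n)\gamma_k]$.
- **(A2)** We have $\gamma_1\ge n\gamma_0$, $\gamma_{k+1}\ge R\gamma_k$ for $1\le k<K$, and $\gamma_K\le e^r\gamma_1$.
- **(A3)** For all $v\neq s$ we have $\max\{n\gamma_K,e^{-r}\pi\}\le\pi_v\le\pi$, with $\pi_v=\pi$ in the pool. The value $\pi_v$ of a relay is at most that of its hub.

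**THEOREM 3.** *If (A1)–(A3) hold, then with probability at least $1-e^{-r/2}$ the optimization time is at least $(R/r^{18})^K$.*

The proof needs the following Chernoff-type inequality, in which the success probabilities may depend on the past.

**LEMMA 4.** *Let $X_1,\dots,X_t$ be $\{0,1\}$-valued and adapted to a filtration $(\mathcal F_i)$. Let $X=\sum_iX_i$ and $P=\sum_i\Pr[X_i=1\mid\mathcal F_{i-1}]$. For $0<\xi\le1$, with probability at least $1-2e^{-r}$,*
$$|X-P|<\xi P+r/\xi .$$

*Proof.* Write $p_i$ for the conditional probabilities. Since $e^{\pm\xi}\le1\pm\xi+\xi^2$, we have $\mathbb E[e^{\pm\xi X_i}\mid\mathcal F_{i-1}]\le\exp(p_i(\pm\xi+\xi^2))$. Therefore $\mathbb E[\exp(\pm\xi(X-P)-\xi^2P)]\le1$. Now apply Markov's inequality for both signs. □

We call $P$ the *mass* of the count $X$. Unless $\xi$ is specified, we only use the consequences $P/2-2r<X<2P+r$. We count either steps or elementary mutations. The elementary mutations from any fixed step onwards form a sequence of independent uniform choices.

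Next we describe which offspring are accepted. A solution is *feasible* if all vertices are reachable. Its gap is then at most $3\gamma_Kn/r^2$, whereas an infeasible solution has gap at least $n\gamma_K$. So feasibility is never lost.

A chain vertex $x_i$ is *linked* if its predecessor is $x_{i-1}$. A load is *linked* if its predecessor is a relay of its gadget. An elementary mutation that assigns such a predecessor is a *link mutation*. The *front* of a gadget is the largest $i\ge0$ such that $x_1,\dots,x_i$ are linked. The gadget is *complete* if its front is $L$.

In a feasible solution, the delays are as follows.

- Chain vertices have delay $0$ up to the front and $2$ beyond it.
- Relays and linked loads have delay $0$ in a complete gadget and $2$ in an incomplete one.
- Unlinked loads have delay $1$.

A load is *misplaced* if it is unlinked in a complete gadget or linked in an incomplete one. A feasible solution without misplaced loads is *settled*. Let $a_k$ be the number of complete gadgets on level $k$ and $\mu_k$ the number of misplaced loads there. In a feasible solution, the total delay of the vertices of rank $k\ge1$ is
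$$\Lambda_k=(b-a_k)(2\tau+2+N)+\mu_k.\tag{2}$$

**LEMMA 5.** *Let $0\le k\le K$, and let at most $r$ elementary mutations turn a feasible solution $\mathbf u$ into a feasible solution $\mathbf u'$. Assume that above level $k$, the solution $\mathbf u$ has no misplaced load and no gadget becomes complete.*

*a) If $\mathbf u'$ is accepted, then all vertices of rank above $k$ keep their delays.*

*b) If $k\ge1$, all vertices of rank above $k$ keep their delays, and $\Lambda_k$ decreases, then $\mathbf u'$ is accepted.*

*c) If $k\ge1$ and $\mathbf u'$ is accepted, then $a_k$ does not decrease. If moreover $\mu_k=0$ in $\mathbf u$ and a gadget on level $k$ becomes complete, then $a_k$ increases.*

*Proof.* At most $r$ gadgets, and hence at most $2r\tau$ vertices, are affected. For $i\ge1$, the total excess of the ranks below $i$ therefore changes by at most $6r\tau\gamma_{i-1}\le6\gamma_i/r=o(\gamma_i)$. The total excess of rank $i$ changes by $\gamma_i$ times the change of $\Lambda_i$, up to an error of $4r\tau\gamma_i/n=o(\gamma_i)$.

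By assumption, no delay of rank above $k$ can decrease. An increase of such a delay costs at least $\gamma_{k+1}$, which the lower ranks cannot offset. This proves a).

The same estimates prove b), and together with a) they show that $\Lambda_k$ does not increase in an accepted step. The number $\mu_k$ changes by at most $rN=\tau$, so by (2) the number $a_k$ cannot decrease. Finally, if $\mu_k=0$ and a gadget on level $k$ becomes complete, then $\mathbf u'$ has at least $N-r>0$ misplaced loads on that level. By (2), $a_k$ must increase. □

We now turn to the run of the algorithm. Step $t$ produces the solution at time $t$. We use the time scales
$$h=\Big\lfloor\frac{M}{15r^7\ell}\Big\rfloor,\qquad T_0=\Big\lfloor\frac M{5r}\Big\rfloor,\qquad T_1=r^2M,\qquad T_2=\Big\lceil\frac{r^2\ell}q\Big\rceil ,$$
each of which is of smaller order than the next. A gadget is *cold* at time $t\ge T_0$ if its front is less than $\ell$ throughout $[t-h,t]$.

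All times considered below are at most $H:=n^{K+5}=e^{o(r)}$. The proofs apply Lemma 4 to various counts, and they bound a few other failure probabilities by $e^{-r}$. Each of these events is defined in every run and is specified by at most two times and polynomially many further choices, such as a vertex or a pair of gadgets. By the union bound, with probability at least $1-e^{-r/2}$ none of them fails. We call such a run *typical*. As the union bound covers all time intervals, we may apply the estimates to intervals that are chosen with hindsight.

**LEMMA 6.** *A typical run has the following properties.*

*a) Every step consists of at most $r$ elementary mutations.*

*b) All gadgets are cold at time $T_0$.*

*c) For each chain vertex $x$, any $h$ consecutive steps after time $T_0-h$ include a single mutation that proposes a reachable pool vertex as the predecessor of $x$.*

*d) The solution at time $T_1$ is feasible.*

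*Proof.* a) We have $\Pr[S\ge r]\le\lambda^r/r!\le e^{-r}$.

b) Consider the vertices $x_1,\dots,x_\ell$ of a chain. The number of those that are linked initially has mass at most $1$. The number of their link mutations among the first $rT_0$ elementary mutations has mass at most $\ell/5$. So one of these vertices stays unlinked up to time $T_0$.

c) We first show that $g\le(n-1-2n/r^2)\pi$ at time $T_0-h$. This is clear if at some earlier time fewer than $n/2$ pool vertices are unreachable. Otherwise, count the single mutations up to time $T_0-h$ that give an unreachable pool vertex the predecessor $s$. Their mass is $\Omega(n/r)$, so there are at least $2n/r^2$ of them. Each gains at least $\pi$, and initially $g\le(n-1)\pi$.

The pool has at least $n-1-n/r^2$ vertices, and each unreachable one contributes $\pi$ to the gap. So from time $T_0-h$ on, at least $n/r^2$ pool vertices are reachable. The single mutations described in c) thus have mass at least $hqn/r^2=\Omega(r^6)$, and one of them occurs.

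d) We claim that in an infeasible solution the gains add up to at least $g/4$. If at most $\tau$ pool vertices are reachable, then there are at least $n/2$ gains of at least $\pi$, while $g\le n\pi$.

Now assume that more than $\tau$ pool vertices are reachable. By (A3), the unreachable vertices contribute at least half of the gap. Giving an unreachable vertex $v$ a reachable in-neighbor as its predecessor gains at least $\pi_v-3\gamma_K\ge\pi_v/2$. Such a neighbor exists unless $v$ is a relay with an unreachable hub. That hub has at least $\tau+1$ reachable in-neighbors, which by (A3) accounts for the hub and all its relays. This proves the claim.

Let $Y$ equal $g$ for infeasible solutions and $0$ for feasible ones. By (1), its expectation shrinks by a factor $1-q/4$ in each step. Its positive values lie in $[e^{-r}\pi,n\pi]$. By Markov's inequality, $Y>0$ at time $T_1$ with probability at most $ne^re^{-qT_1/4}\le e^{-r}$. □

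**LEMMA 7.** *In a typical run, if the solutions at times $t,\dots,t+T_1$ are feasible and have the same complete gadgets, then one of them is settled.*

*Proof.* Let $g^*$ be the total excess of the vertices of positive rank in a settled solution with the complete gadgets of time $t$. Put $Y=g-g^*$ as long as all solutions since time $t$ have been feasible, unsettled and with these complete gadgets. From then on, put $Y=0$.

If $Y>0$, then $Y$ is the sum of two terms. The first is the sum of the gains from correcting the individual misplaced loads, which is at least $\gamma_1$. The second is the excess of rank $0$, which is at most $3\gamma_0n/r^2\le\gamma_1$. By (1), the expectation of $Y$ shrinks by a factor $1-q/2$ in each step. Its positive values lie in $[\gamma_1,n\gamma_K]$. So $Y>0$ at time $t+T_1$ with probability at most $ne^re^{-qT_1/2}\le e^{-r}$. □

The next lemma bounds the speed of a front, with the correct leading constant. As in the analysis of LeadingOnes [7], we must control the vertices beyond the front that happen to be linked already.

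**LEMMA 8.** *In a typical run, if a gadget is cold at time $t'$, then its front at any time $t\in[t',t'+T_2]$ is at most $q(t-t')+O(\ell)$.*

*Proof.* Define a pointer by $Q_{t'-1}=\ell$ and, for $t\ge t'$, by letting $Q_t$ be the least $i\ge Q_{t-1}$ such that $i=L+1$ or $x_i$ is unlinked at time $t$. The front is always less than the pointer. If $Q_t>Q_{t-1}$, we say that the pointer *moves* and that it *skips* the indices strictly between these two values. We bound the skipped indices and the moves separately.

Let $Q_{t-1}\le i<Q_t$. Then $x_i$ lies beyond the front at the times $t-h,\dots,t-1$. A single mutation that gives it a reachable pool predecessor at such a time raises no value of $f$, and is accepted. By Lemma 6c), $x_i$ is thus unlinked by one of the steps $t-h+1,\dots,t$. Since it is linked at time $t$, these steps also contain its link mutation. So for every skipped index $i$, link mutations for $x_{i-1}$ and $x_i$ occur within $h$ consecutive steps.

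Consider the $2rT_2$ elementary mutations that begin with step $t'-h+1$. They cover all relevant steps. The link mutations for our chain have mass at most $2rT_2L/M=O(r^5n)$, so there are $O(r^5n)$ of them. Call one *close* if a link mutation for a neighboring chain vertex is among the preceding $rh$ members of this sequence. The close mutations have mass $O(r^5n\cdot rh/M)=O(\ell/r)$. Each accounts for at most two skipped indices. Hence $O(\ell)$ indices are skipped in total.

A move at a time $t>t'$ needs an accepted step that contains the link mutation of $x_{Q_{t-1}}$. This always has probability at most $(1+\lambda)/M$. So the first $T_1$ steps of the run contribute mass $O(r^2)$.

Afterwards the solution is feasible. Call an elementary mutation *harmless* unless it gives a pool vertex a predecessor other than $s$. At most a $2/r^2$-fraction of all elementary mutations is harmless. An accepted step that contains the link mutation either consists of it alone or contains a further harmless mutation, since otherwise the offspring is infeasible. A move therefore has probability at most
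$$q+\mathbb E[(S+1)S]\cdot\frac1M\cdot\frac2{r^2}=q\,(1+O(r^{-2})).$$
The moves up to time $t$ thus have mass at most $q(t-t')+O(\ell)$. By Lemma 4 with $\xi=r^{-2}$, their number obeys a bound of the same form. □

Call a time $t$ a *checkpoint* if its solution is settled and all gadgets that are incomplete at time $t$ were cold at some common time in $[t-2T_1,t]$. The following lemma is the core of the proof. It shows that the numbers $a_k$ behave like the digits of a counter.

**LEMMA 9.** *Let $t_0$ be a checkpoint of a typical run at which some level has $a_j\le b/2$, and let $j$ be the lowest such level. Then there are a level $k\le j$ and a later checkpoint, at most $n^4$ steps after $t_0$, at which*

- *$a_i$ is unchanged for all $i>k$,*
- *$a_k$ has grown by at least $1$ and at most $r^2$, and*
- *$a_i=0$ for all $i<k$.*

*Proof.* For $t\ge t_0$, let $k(t)$ be the highest level on which a gadget became complete in one of the steps $t_0+1,\dots,t$, and let $k(t)=0$ if there is none. Applying Lemma 5 step by step gives two facts.

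(i) At time $t$, all vertices of rank above $k(t)$ have the same delays as at time $t_0$.

(ii) If $k(t)\ge1$, then $a_{k(t)}$ is larger at time $t$ than at time $t_0$. It does not decrease as long as $k(t)$ keeps its value.

*Step 1: No level above $j$ is reached.* Let $t^*=t_0+\lceil(j+\frac12)r\ell/q\rceil$. By Lemma 8, up to time $t^*+3rh$ every gadget that was incomplete at time $t_0$ has front at most
$$(j+\tfrac12)r\ell+O(\ell)<(j+1)r\ell.\tag{3}$$
By (i), whenever $k(t)$ increases, one of these gadgets becomes complete on the new level. So $k(t)\le j$ for all $t\le t^*+3rh$.

*Step 2: Some gadget becomes complete by time $t^*$.* Suppose not. By (i), only delays of rank $0$ change up to time $t^*$. Let $\nu\le bK$ be the number of incomplete gadgets.

Count the single mutations in the steps $t_0+1,\dots,t^*$ that link the vertex following the front of one of these gadgets. Their mass is $\nu q(t^*-t_0)$. By Lemma 4 with $\xi=r^{-2}$, their number is at least $\nu((j+\frac12)r\ell-O(\ell))$. Each of them gains at least $2\gamma_0$.

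Let $\Sigma$ be the sum of the fronts of the $\nu$ gadgets at time $t^*$. Since time $t_0$, the gap can have dropped by at most $2(1+1/n)\gamma_0\Sigma$. Hence
$$\Sigma\ge\nu\big((j+\tfrac12)r\ell-O(\ell)\big).$$
On the other hand, all these fronts obey (3). At least $b/2$ of them belong to level $j$ and are less than $jr\ell$. Hence
$$\Sigma\le\nu\big((j+\tfrac12)r\ell+O(\ell)\big)-br\ell/4 .$$
It follows that $br\ell=O(bK\ell)$, which contradicts $K=o(r)$.

*Step 3: The lower levels are torn down.* Let $t_1\le t^*$ be the first step after $t_0$ that completes a gadget. Let $J$ consist of the $3rh$ steps beginning with $t_1$.

A front can increase only in a step that contains the link mutation of the vertex following it. The steps of $J$ that increase some front thus have mass $O(rh\cdot bK/M)=o(1)$, and there are at most $r$ of them. In particular, at most $r^2$ completions take place during $J$. Also, $J$ contains an interval $I$ of $2h$ consecutive steps in which no front increases. Let $t_2$ be the last step of $I$, and put $k:=k(t_2)$. Then $1\le k\le j$.

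By (i) and (ii), the set of complete gadgets on the levels $k,\dots,K$ is constant during $I$. It contains a gadget $\Gamma$ on level $k$ that was incomplete at time $t_0$. By (i), all loads of $\Gamma$ were unlinked at time $t_1-1$. Among the $3r^2h$ elementary mutations beginning with step $t_1$, the link mutations for these loads have mass $3r^2hN\tau/M\le N/5$. So at least $N/2$ loads of $\Gamma$ are unlinked throughout $I$.

Let $\Gamma'$ be any gadget that lies below level $k$ or is incomplete at the start of $I$. Count the steps in the first half of $I$ that consist of exactly two elementary mutations of the following kind. The first links an unlinked load of $\Gamma$. The second gives one of the vertices $x_1,\dots,x_\ell$ of $\Gamma'$ a pool predecessor. This count has mass at least
$$h\cdot\lambda e^{-\lambda}\cdot\frac{N\tau}{2M}\cdot\frac{\ell n}{2M}=\Omega(r^2),$$
so such a step occurs. Its offspring is feasible, no delay of rank above $k$ changes, and $\Lambda_k$ drops by one. By Lemma 5b), the offspring is accepted. From then until time $t_2$, the front of $\Gamma'$ is less than $\ell$.

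Consequently, at time $t_2$ no gadget below level $k$ is complete, and every incomplete gadget is cold.

*Step 4: The solution settles.* By Lemma 8, the fronts of the cold gadgets stay below $qT_1+O(\ell)<r\ell$ during the next $T_1$ steps. None of them becomes complete. By (i) and (ii), the set of complete gadgets therefore stays the same. Lemma 7 yields a settled solution at some time in $[t_2,t_2+T_1]$. This time is the required checkpoint, and it lies at most $T_2+3rh+T_1\le n^4$ steps after $t_0$. □

*Proof of Theorem 3.* Consider a typical run. By Lemmas 6b) and 8, no gadget is complete between the times $T_0$ and $2T_1$. By Lemmas 6d) and 7, there is a checkpoint in $[T_1,2T_1]$ with $a_1=\dots=a_K=0$.

Let $B=\lfloor b/(2r^2)\rfloor$, so that $R/r^{18}\le B\le n$. Assign to a checkpoint the number
$$\Psi=\sum_{k=1}^K\min\{\lfloor a_k/r^2\rfloor,\,B-1\}\cdot B^{k-1}.$$
A level with $a_k>b/2$ has the digit $B-1$. So if $\Psi<B^K-1$, then the solution is not optimal and Lemma 9 applies. In the transition given by that lemma, the digits below some position drop from $B-1$ to $0$. The digit in that position grows by at most one, and the higher digits are unchanged. Thus $\Psi$ grows by at most one.

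Starting from $\Psi=0$, we obtain $B^K-1$ distinct non-optimal checkpoints between the times $T_1$ and $2T_1+n^{K+4}$. The optimization time is therefore at least $B^K$. □

## 5. APPLICATIONS

It remains to realize (A1)–(A3) with natural fitness functions. Given $0<\varepsilon<1$, we take $\alpha=\varepsilon/100$. Since $r^{18}\le R^{36\alpha}$, for every constant $C'$ and all large $n$ we have
$$R/r^{18}\ge(C'R)^{1-\varepsilon/2}.\tag{4}$$
The constants $\beta$ below are chosen smaller than $\alpha$. Then $e^{-r/2}\le e^{-n^\beta}$, and every $K=O(n^\beta)$ is admissible. We begin with weighted sums, where $\phi_v(x)=c_vx$.

**THEOREM 10.** *For weighted sums with $c_v\in[1,U]$, the expected optimization time is $O(Un^3\log(nUw_{\max}))$.*

*Conversely, for each $0<\varepsilon<1$ there is $\beta>0$ such that the following holds for all large $n$ and all $U$ with $n^{1/\beta}\le U\le2^{n^\beta}$. There are an acyclic graph on $n$ vertices with $w_{\max}\le nU+1$ and integers $c_v\in[1,U]$ for which the optimization time is at least $U^{1-\varepsilon}$ with probability at least $1-e^{-n^\beta}$.*

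*Proof.* The upper bound is Theorem 2 with $\kappa=\chi\le U$.

For the lower bound, let $\gamma_0=1$ and $\gamma_k=nR^{k-1}$ for $k\ge1$. Let $K$ be maximal with $\gamma_K\le U$. Then $1\le K\le n^\beta$ and $R^K>U/n$. Put $c_v=\gamma_k$ for the vertices of rank $k$, and $c_v=\gamma_K$ in the pool.

With $A=n\gamma_K$, give the pool height $A$, the vertex $x_i$ height $A+i$, the relays height $A+L+1$, and the loads height $A+L+2$. Then $w_{\max}=A+1$, and all heights are at most $D/2$.

As $\gamma_K\le n^K=e^{o(r)}$, conditions (A1) and (A2) hold. The value $\pi_v=c_v(D-\delta(v))$ is largest in the pool, is smaller for a relay than for its hub, and is at least $D/2\ge\max\{n\gamma_K,\pi/(2\gamma_K)\}$. This gives (A3). By Theorem 3 and (4), the optimization time is at least $(U/n)^{1-\varepsilon/2}\ge U^{1-\varepsilon}$, provided that $\beta\le\varepsilon/2$. □

Now let all vertices have the same cost function $\phi$ on the nonnegative integers, normalized by $\phi(0)=0$ and $\phi(1)=1$. We call $\phi$ *moderately convex* if its slope $\Delta$ is nondecreasing and $\phi(2x)\le C\phi(x)$ for some constant $C$ and all $x$. From here on, constants may depend on $\phi$.

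**THEOREM 11.** *Let $\phi$ be moderately convex, let $W$ be a positive integer, and put $\rho=\phi(W)/W$. On graphs with $w_{\max}\le W$, the expected optimization time is at most $n^{O(1)}\rho\log(2\rho)$.*

*Conversely, for each $0<\varepsilon<1$ there is $\beta>0$ such that the following holds for all large $n$ and all $W$ with $n^{1/\beta}\le\rho\le2^{n^\beta}$. There is an acyclic graph on $n$ vertices with $w_{\max}\le W$ on which the optimization time is at least $\rho^{1-\varepsilon}$ with probability at least $1-e^{-n^\beta}$.*

*Proof.* For $x\ge1$, convexity gives
$$\frac{\phi(x)}x\le\Delta(x)\le\frac{\phi(2x)-\phi(x)}x\le C\,\frac{\phi(x)}x,\qquad\text{and hence}\qquad\Delta(2x)\le C^2\Delta(x).\tag{5}$$
Thus $\kappa\le\Delta(nW)\le n^{O(1)}\rho$, and the upper bound follows from Theorem 2.

For the lower bound, we place each rank in a range where $\phi$ is almost linear. Let $X\ge n^3$ be an integer. The $n^2$ ratios $\Delta(X+(i+1)n)/\Delta(X+in)$ with $0\le i<n^2$ have product at most $C^2$. So there is an integer $A(X)\in[X,2X-n]$ with
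$$\Delta(A(X)+n)\le(1+1/n)\,\Delta(A(X)).$$

Let $X_0=n^3$. Given $X_k$, put $A_k=A(X_k)$ and $\gamma_k=\Delta(A_k)$. Let $X_1$ be the least integer with $\Delta(X_1)\ge n\gamma_0$. For $k\ge1$, let $X_{k+1}$ be the least integer with $\Delta(X_{k+1})\ge R\gamma_k$. Whenever $X_{k+1}$ exists, we have $X_{k+1}>A_k+n$ and $A_{k+1}\le4(X_{k+1}-1)$. By (5),
$$\gamma_0\le n^{O(1)},\qquad n\gamma_0\le\gamma_1\le C^4n\gamma_0,\qquad R\gamma_k\le\gamma_{k+1}\le C^4R\gamma_k\quad(k\ge1).$$

Let $K$ be the largest index for which $X_K$ exists and is at most $W/2$. By (5), $\Delta(\lfloor W/2\rfloor)\ge\rho/C^4$. If $\beta$ is small enough, this exceeds $n\gamma_0$, so $K\ge1$. The maximality of $K$ gives
$$\rho\le C^4R\gamma_K\le n^{c}(C^4R)^K$$
for a constant $c$ that depends only on $\phi$. Moreover, $2^K\le\gamma_K\le\Delta(W)\le C\rho$, so $K=O(n^\beta)$. In particular, $\gamma_K/\gamma_1\le n^K\le e^r$, and (A2) holds.

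Give the pool height $1$, and give a chain vertex $x_i$ of rank $0$ height $A_0+i$. On level $k$, give the hubs, relays and loads the heights $A_k$, $A_k+1$ and $A_k+2$. Then (A1) holds. The largest height and the largest edge weight both equal $A_K+2\le W$.

The value $\pi_v=\phi(D)-\phi(\delta(v))$ decreases with the height and is at least $\phi(D)-\phi(w_{\max})$. By convexity, the latter is at least $\phi(D)/2\ge\pi/2$ and at least $(D-w_{\max})\Delta(w_{\max})\ge n\gamma_K$. This gives (A3).

By Theorem 3 and (4), the optimization time is at least $(\rho/n^c)^{1-\varepsilon/2}\ge\rho^{1-\varepsilon}$, provided that $c\beta\le\varepsilon/2$. □

**COROLLARY 12.** *Let $\phi$ be moderately convex. The expected optimization time is bounded on all graphs by a polynomial in $n$ and $\log w_{\max}$ if and only if $\phi(x)=O(x\log^cx)$ for some constant $c$.*

*Proof.* If the condition holds, use the upper bound of Theorem 11. Otherwise there is a sequence of values $W\to\infty$ with $\rho=(\log W)^{\omega(1)}$. Apply the lower bound with $\varepsilon=1/2$ and $n=\lceil(\log_2\rho)^{1/\beta}\rceil$. By (5), $\rho\le W^{O(1)}$, so $n\le(\log W)^{O(1)}$. The expected optimization time is $\Omega(\sqrt\rho)$, which is superpolynomial in $n$ and $\log W$. □

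**COROLLARY 13.** *Let $p>0$ be fixed and $F=\sum_v f(v)^p$.*

*a) If $p\le1$, the expected optimization time is $O(n^3\log(nw_{\max}))$.*

*b) If $p>1$, it is $O(n^{p+2}w_{\max}^{p-1}\log(nw_{\max}))$.*

*c) If $p>1$, then for each $0<\varepsilon<1$ there is $\beta>0$ such that the following holds for all large $n$ and all integers $W$ with $n^{1/\beta}\le W\le2^{n^\beta}$. There is an acyclic graph on $n$ vertices with $w_{\max}\le W$ on which the optimization time is at least $W^{(1-\varepsilon)(p-1)}$ with probability at least $1-e^{-n^\beta}$.*

*Proof.* Parts a) and b) follow from Theorem 2. Indeed, $\chi\le D^{O(1)}$, and we have $\kappa=1$ for $p\le1$ and $\kappa\le pD^{p-1}$ for $p>1$. Part c) is Theorem 11 with $\rho=W^{p-1}$ and a suitably reduced $\beta$. □

The algorithm only compares fitness values, so the same results hold when $F$ is the $\ell_p$ norm itself.

Finally, we keep the plain sum and generalize the problem instead. In the *time-dependent* SSSP problem considered here, one leaves $s$ at time $0$. Entering an edge $e$ at time $t$, one arrives at time $a_et+b_e$, where $a_e$ and $b_e$ are positive integers. The goal is a tree of earliest arrivals. The objective of a reachable vertex is its arrival time. That of an unreachable vertex is a penalty $\Pi$, which may be any number at least twice the latest arrival time of any path.

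Leaving later always means arriving later. So the argument of Section 2 still applies, and the multi-objective EA and randomized local search need expected time $O(n^3)$.

**THEOREM 14.** *There are acyclic instances of the time-dependent SSSP problem, with $n$ vertices and coefficients of $o(n)$ bits, on which the (1+1) EA minimizing the plain sum of the objectives needs $2^{n^{\Omega(1)}}$ steps with probability $1-e^{-n^{\Omega(1)}}$.*

*Proof.* Take the graph from the proof of Theorem 10 with $\varepsilon=1/2$ and $U=2^{n^\beta}$. Change $c_v$ to $1$ in the pool, and put $c_s=1$. For an edge $e=(y,v)$, let $a_e=c_v/c_y$, which is a positive integer, and let $b_e=c_vw(e)$. A path of length $x$ to $v$ then arrives at time $c_vx$.

The plain sum is therefore a fitness $F$ with $\phi_v(x)=c_vx$ for $x\le\delta(v)+2$ and $\phi_v(D)=\Pi$. The values in between never occur and can be chosen increasing. Conditions (A1) and (A2) hold as before. The value $\pi_v=\Pi-c_v\delta(v)$ decreases along edges and is at least $\Pi/2\ge A=n\gamma_K$, which gives (A3). The claim follows from Theorem 3 and (4). □

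## 6. CONCLUSION

Whether the objectives of the SSSP problem can safely be merged depends on how they are merged. A common concave cost function always gives polynomial time. A moderately convex one does so exactly when it exceeds linear growth by at most a polylogarithmic factor. Beyond this point, the (1+1) EA can be superpolynomially slower than both its multi-objective counterpart and randomized local search. The cause is that improvements far from the source can pay for damage close to it.

We have not tried to optimize the exponent in the bound $2^{n^{\Omega(1)}}$, and we do not know whether $2^{\Omega(n)}$ is possible. It also remains open whether the lower bounds extend to undirected graphs.
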